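\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cgst}{\textnormal{\textsc{congest}}\xspace}
\newcommand{\local}{\textnormal{\textsc{local}}\xspace}
\newcommand{\dist}{\textnormal{d}}
\newcommand{\opt}{\textnormal{OPT}_k}

\title{Short Proofs of the Lower Bounds for Distributed $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biabani and Paz proved that approximating $k$-center within a factor below $4/3$ takes $\Omega(n/(k^2\log^2 n))$ rounds in the \cgst model, even with randomization.
We give a shorter proof that treats all $k$ at once, using one graph with seven layers.
As in the original, the only external ingredient is the communication lower bound for set disjointness.
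The proof also removes the dependence on $k$: for every $k\le n/10$ it gives $\Omega(n/\log^2 n)$ rounds, on unweighted graphs of diameter at most $10$.
(For larger $k$ the original bound is vacuous.)
We also derive their bi-criteria lower bound for deterministic \local algorithms from a short packing argument.

\medskip\noindent\textbf{keywords:} $k$-Center clustering; Distributed lower bounds; Set disjointness
\end{abstract}

\section{Introduction}

\subsection{Distributed $k$-Center}
Suppose the nodes of a network must choose $k$ of their number to host a service, so that no node is far from a host.
This is the $k$-center problem in the shortest-path metric of the network itself.
Biabani and Paz~\cite{BP} began its study in the standard distributed models, giving several algorithms and two lower bounds.
The more elaborate lower bound, which we regard as their main theorem, is for the \cgst model, and the other is for the \local model.
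This note gives simpler proofs of both. We do not revisit the algorithms.

\subsection{Our Results and Techniques}

\subsubsection*{The \local Model}
Theorem~1 of~\cite{BP} bounds the approximation ratio of a deterministic $t$-round algorithm that may open up to $\beta k$ centers.
Its proof starts from a cycle on which the algorithm opens the most centers, and cuts out and reorders the neighborhoods of these centers, taking care of their overlaps.
In Section~\ref{sec:local} we instead take a maximal family of \emph{disjoint} neighborhoods that produce a center, and place them side by side.
There are then no overlaps to handle, and we obtain the same bound.

\subsubsection*{The \cgst Model}
Theorems~3 and~4 of~\cite{BP} state that a ratio below $4/3$ requires $\Omega(n/(k^2\log^2n))$ rounds, even for randomized algorithms.
The introduction of that paper announces $\tilde\Omega(n/k)$ rounds on graphs of diameter $12$.
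In Section~\ref{sec:congest} we prove a bound of $\Omega(n/\log^2 n)$ rounds for all $k\le n/10$, on graphs of diameter at most $10$.
This implies both statements, since for $k>n/10$ even $n/(k\log^2 n)$ tends to zero and there is nothing to prove.

The original proof takes a graph built for the radius problem~\cite{ACKP}, imports estimates on its eccentricities, and finds its radius for disjoint and for intersecting inputs.
It then settles $k=1$, and repeats the reduction on $k$ glued copies of the graph.
Three changes shorten this.
\begin{itemize}
\item \emph{The graph is layered.}
A center within distance $3$ of both the first and the seventh layer must be in the middle one, and can reach the last layer only by going straight.
This replaces the analysis of eccentricities.
To make it possible, we write the inputs directly into the edges between layers, and drop the four special nodes and the separate route that carry them in~\cite{BP}.
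\item \emph{Pendant paths use up $k-1$ of the centers.}
No copies are needed, and $k=1$ is not a separate step.
The copies were also the source of the factor $k^2$.
\item \emph{Only intersecting inputs are analyzed.}
The players check the element that the algorithm points to, so the optimum for disjoint inputs is irrelevant.
\end{itemize}

\section{Preliminaries}

\subsection{The $k$-Center Problem}
Graphs are connected, undirected and unweighted, and have $n$ nodes.
We write $[n]=\{1,\ldots,n\}$, and $\dist$ for the shortest-path distance.
The \emph{cost} of a set $S$ of centers is $\max_v\min_{s\in S}\dist(v,s)$, which is infinite for $S=\emptyset$.
The least cost of a set of at most $k$ centers is $\opt$.
For $\alpha\ge1$, an \emph{$\alpha$-approximation} algorithm outputs at most $k$ centers of cost at most $\alpha\cdot\opt$.
A \emph{bi-criteria} algorithm with parameter $\beta\ge1$ must achieve the same cost, but may output up to $\beta k$ centers.

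\subsection{Computational Models}
Nodes have distinct ids from $[n]$, may know $n$ and $k$, and communicate with their neighbors in synchronous rounds.
At the end, every node declares whether it is a center.

In the \local model, messages have any length.
Following~\cite{Linial,BP}, we identify a deterministic $t$-round algorithm with a rule that determines the output of a node from its \emph{view}.
The view is the subgraph induced by the nodes within distance $t$, labeled with their ids and their degrees in the whole graph.

In the \cgst model, an edge carries $O(\log n)$ bits in each round.
A randomized algorithm must succeed with probability at least $2/3$ on every input.

\subsection{Communication Complexity}
In the \emph{disjointness} problem, Alice holds $X\subseteq[\ell]$, Bob holds $Y\subseteq[\ell]$, and they must decide whether $X\cap Y=\emptyset$.
We use the following classical theorem~\cite{KS,Razborov}, as does~\cite{BP}: every randomized protocol that is correct with probability at least $2/3$ on every input exchanges $\Omega(\ell)$ bits in the worst case, even with shared randomness.

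\subsection{Related Work}
The proofs in~\cite{BP} are the only earlier ones we know for these two bounds.
We keep two of their ideas: rearranging views along a cycle in the \local model, and letting the players check a candidate element after the simulation in the \cgst model.

The parts of our \cgst graph have earlier sources too.
Simulating an algorithm across a small cut goes back to Peleg and Rubinovich~\cite{PR}.
Encoding indices by subsets of a logarithmic cut is the bit-gadget of Abboud, Censor-Hillel, Khoury, and Paz~\cite{ACKP}, whose radius graph also contains the three-node tail that we use.
Our last four layers form the hitting-set graph that Abboud, Vassilevska Williams, and Wang~\cite{AVW} used for sequential lower bounds on the radius, with its middle layer doubled along a matching.
Bringmann and Krinninger~\cite{BK} use such a doubling in their streamlined lower bound for the diameter.
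Ancona et al.~\cite[Theorem~2.7]{ACDEV} reduce disjointness to the hitting-set problem, and our Lemma~\ref{lem:reach} is a variant of their reduction.
Forcing centers by pendant paths is a standard device.
Our contribution is to assemble these parts so that the $k$-center bound can be read directly from the graph.

\section{A Lower Bound in the \local Model}
\label{sec:local}
The following is Theorem~1 of~\cite{BP}. The hypothesis $n>2\beta kt$ made there is not needed.

\begin{theorem}
\label{thm:local}
Let $t\ge0$ and $k\ge1$ be integers, and let $\alpha,\beta\ge1$.
If a deterministic $t$-round \local algorithm outputs at most $\beta k$ centers of cost at most $\alpha\cdot\opt$ on every $n$-node graph, then
\[
\alpha\;\ge\;k-\frac{k^2+k(\beta k-1)(2t+1)}{n+k}.
\]
\end{theorem}

The idea is to pack as many center-producing views as possible into one part of a cycle.
The remaining ids cannot form another such view, so they form a long stretch with no center.

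\begin{proof}
Put $w=2t+1$, $K=\lfloor\beta k\rfloor$ and $g=n-(K-1)w$.
The stated bound is at most $kg/(n+k)$, so it suffices to prove $\alpha\ge kg/(n+k)$.
Since $\alpha\geq1$, we may assume $kg>n+k$.
This gives $k\ge2$.
It also gives $g>w$, that is, $n>Kw$, since $g\le w$ would imply $n=g+(K-1)w\ge kg$.

A graph with a Hamiltonian path has $\opt\le(n+k)/(2k)$: cut the path into $k$ pieces of at most $\lceil n/k\rceil$ nodes, and take a middle node of each.
It is therefore enough to find such a graph on which the algorithm has cost at least $g/2$.

Call a sequence of $w$ distinct ids a \emph{window}.
The view of a node on an $n$-cycle is the window of which it is the midpoint, and we call the window \emph{marked} if this view makes the node a center.
Take a maximal family $W_1,\ldots,W_m$ of marked windows with no ids in common.
Form a cycle $v_1,\ldots,v_n$ by listing $W_1,\ldots,W_m$ and then the unused ids.
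The algorithm opens some center on this cycle, so $m\ge1$.
The midpoint of each $W_i$ is a center, so $m\le K$.

\emph{Suppose $m<K$.}
Consider the arc from the midpoint of $W_m$, through the unused ids, to the midpoint of $W_1$.
Its length is $n-(m-1)w=g+(K-m)w$, and it has at most $K-m$ centers in its interior.
By maximality, the window of each of these centers meets some $W_i$, so the center is within $2t$ steps of an end of the arc.
Thus the centers cut the arc into at most $K-m+1$ pieces, all but one of length at most $2t$.
The remaining piece has length at least $g+(K-m)(w-2t)\ge g+1$.
A middle node of it is at distance at least $\lfloor (g+1)/2\rfloor\ge g/2$ from every center.

\emph{Suppose $m=K$.}
Replace the edge $v_nv_1$ by $v_{Kw+1}v_1$, so that the unused ids form a tail.
The $K$ midpoints keep their views, so they are still centers, and there can be no others.
The distance from $v_n$ to the nearest of them is $(n-Kw-1)+(t+1)=g-t-1$.
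This is at least $g/2$, because $g\ge 2t+2$.
\end{proof}

The second case is there only for rounding.
Without it, the cycle would still give cost at least $\lfloor g/2\rfloor$.
The proof in~\cite{BP} treats this quantity as $g/2$, and the tail supplies the missing half when $g$ is odd.

\section{A Lower Bound in the \cgst Model}
\label{sec:congest}
We first describe the graph and show that any good solution on it reveals an element of $X\cap Y$.
The theorem then follows by simulation.

\subsection{The Lower Bound Graph}
Let $n$ be sufficiently large and $1\le k\le n/10$.
Set $\ell=\lfloor n/5\rfloor$ and $h=\lceil\log_2n\rceil$.
Fix distinct $h$-element sets $P_1,\ldots,P_\ell\subseteq[2h]$, which is possible as $\binom{2h}{h}\ge2^h\ge\ell$.
Since these sets have equal size, $P_i\subseteq P_j$ holds only for $i=j$.

For $X,Y\subseteq[\ell]$ with $X\neq\emptyset$, the graph $G_{X,Y}$ has the following layers.
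\[
\begin{array}{c|c|c|c|c|c|c}
0&1&2&3&4&5&6\\ \hline
z&z'&u\text{ and the legs}&A=\{a_1,a_2,\ldots\}&c_1,\ldots,c_{2h}&c'_1,\ldots,c'_{2h}&B=\{b_1,\ldots,b_\ell\}
\end{array}
\]
The \emph{legs} are $k-1$ paths of five new nodes each, attached to $u$.
The far end of a leg, at distance $5$ from $u$, is its \emph{tip}.
The size of $A$ is chosen to make the number of nodes exactly $n$, so $|A|\ge n-5k-4h-\ell\ge\ell$.
The remaining edges are as follows.
\begin{itemize}
\item \textbf{Fixed edges.}
The nodes $z,z',u$ form a path, and $u$ is adjacent to all of $A$.
The nodes $c_p$ form a clique, and each $c_p$ is adjacent to $c'_p$.
\item \textbf{Alice's edges.}
The node $a_i$ is adjacent to $c_p$ if and only if $i\in X$ and $p\in P_i$.
\item \textbf{Bob's edges.}
The node $b_j$ is adjacent to $c'_p$ if and only if $j\in Y$ or $p\notin P_j$.
\end{itemize}
Every edge lies inside a layer or joins consecutive layers.
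As $X\ne\emptyset$, every $c_p$ is within distance $3$ of $u$, and every $b_j$ has a neighbor $c'_p$.
Hence all nodes are within distance $5$ of $u$, and the diameter is at most $10$.

\begin{lemma}
\label{lem:reach}
A node $a_i$ is within distance $3$ of every node of $B$ if and only if $i\in X\cap Y$.
\end{lemma}

\begin{proof}
A path of length at most $3$ from $a_i$ to $b_j$ advances one layer in each step, so it has the form $(a_i,c_p,c'_p,b_j)$.
If $i\notin X$, there is no such path.
If $i\in X$, there is one exactly when $j\in Y$ or $P_i\not\subseteq P_j$, that is, exactly when $j\in Y$ or $j\ne i$.
This holds for all $j$ if and only if $i\in Y$.
\end{proof}

\begin{lemma}
\label{lem:witness}
If $X\cap Y\neq\emptyset$, then $\opt\le3$.
Moreover, every set of at most $k$ centers of cost at most $3$ contains exactly one node $a_i\in A$, and its index $i$ is in $X\cap Y$.
\end{lemma}

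\begin{proof}
Let $i\in X\cap Y$, and open $a_i$ and the middle node of each leg.
The legs are covered by their own centers.
The node $a_i$ is within distance $3$ of $z,z',u$ and $A$ through $u$, of layers $4$ and $5$ through the clique, and of $B$ by Lemma~\ref{lem:reach}.

Now take any set of at most $k$ centers of cost at most $3$.
The node $z$ and the $k-1$ tips are pairwise at distance at least $7$, so each needs its own center, and these are all the centers.
The center of a tip lies on its leg, in layer $2$, and so is at distance at least $4$ from $B$.
Hence the center of $z$ is within distance $3$ of both $z$ and all of $B$.
It must be in layer $3$, and by Lemma~\ref{lem:reach} its index is in $X\cap Y$.
\end{proof}

\subsection{The Reduction from Disjointness}

\begin{theorem}
\label{thm:congest}
Let $\alpha<4/3$ and $1\le k\le n/10$.
Every \cgst $\alpha$-approximation algorithm for $k$-center, deterministic or randomized, needs $\Omega(n/\log^2n)$ rounds on some $n$-node graph of diameter at most $10$.
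The hidden constant does not depend on $k$ or $\alpha$.
\end{theorem}

\begin{proof}
Suppose an algorithm runs in $T$ rounds on these graphs.
We solve disjointness for $X,Y\subseteq[\ell]$.
If $X=\emptyset$, Alice says so and the players stop.
Otherwise they run the algorithm on $G_{X,Y}$, with ids fixed in advance.
Alice simulates layers $0$ to $4$, whose edges depend only on $X$.
Bob simulates layers $5$ and $6$, whose edges depend only on $Y$.
The two parts are joined only by the $2h$ edges $c_pc'_p$, so a round costs $O(\log^2n)$ bits.

When the algorithm ends, Alice sends the least $i\in X$ for which $a_i$ is a center, or says that there is none.
The players answer ``intersecting'' if she sent an index and Bob confirms that it is in $Y$.
Otherwise they answer ``disjoint''.

On disjoint inputs the answer is always correct.
On intersecting inputs $\opt\le3$, so with probability at least $2/3$ the algorithm outputs at most $k$ centers of cost at most $3\alpha<4$.
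Costs are integers, so this cost is at most $3$.
By Lemma~\ref{lem:witness}, Alice then sends an element of $X\cap Y$, and the answer is correct.

The protocol uses $O(T\log^2n+\log n)$ bits, and must use $\Omega(\ell)=\Omega(n)$ bits.
Therefore $T=\Omega(n/\log^2n)$.
\end{proof}

\end{document}
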